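# Path-dependent Hamilton–Jacobi equations: Comparison results for viscosity solutions with non-Lipschitz compact sets and time-measurable Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study viscosity solutions of a first-order path-dependent Hamilton–Jacobi equation that are defined through compact sets of continuous paths closed under stopping. The comparison results known to us for this notion need uniformly Lipschitz paths and a continuous Hamiltonian. We remove both restrictions. The Hamiltonian is non-anticipative and satisfies Carathéodory conditions. It also satisfies a one-sided Lipschitz-type condition with an integrable constant, imposed only on pairs of paths that have separated recently. Under these assumptions, a semicontinuous subsolution and supersolution given on two possibly different compact sets are compared on the intersection of the sets. The Lipschitz-type condition can be omitted when the solutions have suitable Lipschitz properties. If the assumptions hold on all compact sets, then continuous solutions with the same terminal values coincide even when they are defined through different dense families. If the Hamiltonian is also Lipschitz in the gradient, with a constant that is integrable in time and grows at most linearly in the path, then a solution exists for a suitable family and every continuous terminal functional, and it is the minimax solution.

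*Keywords:* path-dependent Hamilton–Jacobi equation, coinvariant derivatives, viscosity solution, comparison principle, time-measurable Hamiltonian, minimax solution

*2020 MSC:* 35R15, 35F21, 35D40, 35B51

## 1. Introduction

This paper concerns uniqueness of viscosity solutions [4] of first-order path-dependent Hamilton–Jacobi equations with coinvariant derivatives. These include the Bellman and Isaacs equations of control problems and differential games with time delay; see the survey [7].

The space of continuous paths is not locally compact. One way around this is to require the viscosity inequalities at extrema taken over each member of a dense family of compact sets. The idea is due to Soner [16] and was brought to path-dependent equations by Lukoyanov (see, e.g., [14]). The most general uniqueness results that we know for this notion are those of Gomoyunov [5, Theorems 3.7 and 3.8]. They extend theorems of Lukoyanov, Kaise, Zhou, and Hernández-Hernández and Kaise (see [5, Section 3.3]), and they rest on the following requirements:

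- the paths in each compact set are uniformly Lipschitz on $[0,T]$;
- the Hamiltonian is continuous in all variables;
- the Hamiltonian is locally Lipschitz in the path with respect to the supremum norm;
- the compared functionals are continuous and refer to the same family of sets.

Our aim is to remove the first, second and fourth requirements and to weaken the third. One motivation comes from [6], where minimax solutions are studied for Hamiltonians that are measurable in time. The possibility of a viscosity theory under the same assumptions is left there as a question [6, Section 1.1]. Such a theory cannot be based on Lipschitz compact sets, because these may carry no subsolution at all (Remark 3.3).

We consider non-anticipative Carathéodory Hamiltonians and arbitrary compact sets closed under stopping. Theorem 3.1 compares a semicontinuous subsolution and supersolution given on two such sets. It assumes a one-sided Lipschitz-type condition with an integrable constant, and only for paths that coincide until shortly before the current time. Theorem 3.2 dispenses with this condition for solutions with Lipschitz properties, including the class used in [5, Theorem 3.8]. These two theorems contain all the comparison and uniqueness results of [5].

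When the assumptions of Theorem 3.1 hold on all compact sets, Theorem 3.4 shows that a continuous solution does not depend on the dense family that defines it. Under an additional standard Lipschitz condition in the gradient, Theorem 3.5 gives existence and identifies the solution with the minimax solution. This answers the question from [6].

The proofs use doubling of variables. The penalty functional of [5] is comparable with the squared supremum norm, and its smoothness depends on the Lipschitz constant of the paths. We use $L^{2k}$-norms of stopped paths instead. They are smooth for all continuous paths, and their gradients are bounded uniformly in $k$, so we can let $k\to\infty$ in the viscosity inequalities. We also show that the viscosity inequalities can be restricted to paths with a prescribed past.

Several ingredients are borrowed. Integral penalties with a fixed exponent appear in [14] and [15], under continuity assumptions adapted to the integral norm. The treatment of measurable time dependence follows Ishii [10] and Lions and Perthame [13]. Our structure condition is modelled on the Razumikhin condition and the method of steps for delay equations [9]. In finite dimensions, it is classical that one Lipschitz solution makes structure conditions unnecessary (see, e.g., [2]). The comparison proofs are self-contained. The existence proof uses two results of [6], which are stated in Section 5.

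Section 2 gives the definitions. Section 3 states the results and relates them to earlier work. Section 4 treats the penalty functional, and Section 5 contains the proofs.

## 2. Path-dependent Hamilton–Jacobi equation and viscosity solutions

Fix $n\in\mathbb N$, $T>0$ and $h\ge0$. Let $C=C([-h,T],\mathbb R^n)$, with the supremum norm $\|\cdot\|_\infty$. For $t\in[0,T]$ and $x\in C$, write
$$x_t(\xi)=x(\min\{\xi,t\}),\qquad \|x\|_t=\|x_t\|_\infty .$$
Sequences of paths are indexed by superscripts. We denote by $B(R)$ the closed Euclidean ball in $\mathbb R^n$ with centre $0$ and radius $R$. The set of non-negative integrable functions on $[0,T]$ is $L^1_+$, the $L^1$-norm is $\|\cdot\|_1$, and $v_+=\max\{v,0\}$.

Let $\mathcal K$ be the collection of non-empty compact sets $D\subset C$ such that $x_t\in D$ for all $(t,x)\in[0,T]\times D$. The map $(t,x)\mapsto x_t$ is continuous. Hence every non-empty compact set $A\subset C$ is contained in
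$$[A]=\{x_t: t\in[0,T],\ x\in A\}\in\mathcal K .$$
A mapping of $(t,x)$ is *non-anticipative* if its values at $(t,x)$ and $(t,x_t)$ agree.

Let $\operatorname{Lip}(t,x)$ consist of the paths $z\in C$ with $z_t=x_t$ that are Lipschitz on $[t,T]$. A functional $\psi:[0,T]\times C\to\mathbb R$ is *$ci$-smooth* if it is continuous and there are continuous mappings $\partial_t\psi:[0,T)\times C\to\mathbb R$ and $\nabla\psi:[0,T)\times C\to\mathbb R^n$ such that
$$\psi(t+\delta,z)-\psi(t,x)=\partial_t\psi(t,x)\,\delta+\langle\nabla\psi(t,x),z(t+\delta)-x(t)\rangle+o(\delta)\quad\text{as }\delta\to0^+$$
for all $(t,x)\in[0,T)\times C$ and $z\in\operatorname{Lip}(t,x)$. Taking $z=x_t$ shows that $\psi$ is non-anticipative. So are its derivatives, since $\operatorname{Lip}(t,x)=\operatorname{Lip}(t,x_t)$.

Given $H:[0,T]\times C\times\mathbb R^n\to\mathbb R$, we study the equation
$$\partial_t\varphi(t,x)+H(t,x,\nabla\varphi(t,x))=0,\qquad (t,x)\in[0,T)\times C. \tag{2.1}$$
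The basic assumption on a set $K\in\mathcal K$ is the following.

**(A.1)** The function $H(\cdot,x,s)$ is measurable for all $(x,s)\in K\times\mathbb R^n$. For a.e. $t$, the mapping $H(t,\cdot,\cdot)$ is continuous on $K\times\mathbb R^n$ and satisfies $H(t,x,s)=H(t,x_t,s)$ there. For every $R>0$, the function $t\mapsto\max_{K\times B(R)}|H(t,\cdot,\cdot)|$ is integrable.

Under (A.1), put
$$\omega_K(t,r,R)=\max\{|H(t,x,s)-H(t,y,s)|: x,y\in K,\ \|x-y\|_\infty\le r,\ s\in B(R)\}.$$
Such maxima are measurable in $t$, being suprema over countable dense sets. By non-anticipativity, $\omega_K(t,r,R)$ also bounds the difference when only $\|x-y\|_t\le r$. Dominated convergence gives
$$\|\omega_K(\cdot,r,R)\|_1\to0\quad\text{as } r\to0^+. \tag{2.2}$$

Let (A.1) hold on $D\in\mathcal K$. An *approximation on $D$* is a pair $(R,G)$, where $R>0$ and $G:[0,T]\times D\times B(R)\to\mathbb R$ is continuous and non-anticipative. Its error is
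$$e_G(t)=\int_t^T\max_{D\times B(R)}|H(\xi,\cdot,\cdot)-G(\xi,\cdot,\cdot)|\,d\xi .$$

**Definition 2.1.** Let $\varphi:[0,T]\times D\to\mathbb R$ be non-anticipative.

(i) The functional $\varphi$ is a *viscosity $D$-subsolution* of (2.1) if it is upper semicontinuous and
$$\partial_t\psi(t,x)+G(t,x,\nabla\psi(t,x))\ge0 \tag{2.3}$$
whenever $(R,G)$ is an approximation on $D$, $\psi$ is $ci$-smooth, and $\varphi-e_G-\psi$ attains its maximum over $[0,T]\times D$ at a point $(t,x)$ with $t<T$ and $\|\nabla\psi(t,x)\|<R$.

(ii) It is a *viscosity $D$-supersolution* if it is lower semicontinuous and the reverse of (2.3) holds at the corresponding minimum points of $\varphi+e_G-\psi$.

(iii) It is a *viscosity $D$-solution* if it is both.

This adapts Ishii's definition [10], keeping only the tests needed for comparison. For continuous Hamiltonians it gives the usual notion.

**Proposition 2.1.** *Let $H$ be continuous and non-anticipative on $[0,T]\times D\times\mathbb R^n$. A non-anticipative upper semicontinuous functional $\varphi$ is a viscosity $D$-subsolution if and only if*
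$$\partial_t\psi(t,x)+H(t,x,\nabla\psi(t,x))\ge0$$
*whenever $\psi$ is $ci$-smooth and $\varphi-\psi$ attains its maximum over $[0,T]\times D$ at a point $(t,x)$ with $t<T$. The symmetric statement holds for supersolutions.*

*Proof.* For necessity, take $G=H$ and $R$ large. For sufficiency, note that the integrand in $e_G$ is now continuous, so $\psi+e_G$ is $ci$-smooth. Testing with it gives $\partial_t\psi+\dot e_G+H\ge0$. This implies (2.3), because $\dot e_G+H\le G$. Supersolutions are treated in the same way. ∎

**Definition 2.2.** Let $\mathcal D\subset\mathcal K$, and let (A.1) hold on every $D\in\mathcal D$. A non-anticipative upper (lower) semicontinuous functional $\varphi:[0,T]\times C\to\mathbb R$ is a *viscosity $\mathcal D$-subsolution* (*$\mathcal D$-supersolution*) if its restriction to $[0,T]\times D$ is a viscosity $D$-subsolution ($D$-supersolution) for every $D\in\mathcal D$. A *viscosity $\mathcal D$-solution* is both, and is therefore continuous. The family $\mathcal D$ is *dense* if $\bigcup\mathcal D$ is dense in $C$.

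## 3. Main results

### 3.1. Local results

For $t\in[0,T]$ and $z\in C$, put
$$S(t,z)=\{s\in\mathbb R^n:\langle s,z(t)\rangle=\|s\|\,\|z\|_t\}.$$
This set is $\{0\}$ if $\|z(t)\|<\|z\|_t$. It is the ray spanned by $z(t)$ if $\|z(t)\|=\|z\|_t>0$, and it is $\mathbb R^n$ if $\|z\|_t=0$. Our structure condition on a set $K\in\mathcal K$ is as follows.

**(A.2)** For every $\eta>0$, there are $\vartheta>0$ and $\gamma,\lambda\in L^1_+$ with $\|\gamma\|_1\le\eta$ such that, for a.e. $t\in[0,T]$,
$$H(t,x,s)-H(t,y,s)\le\gamma(t)+\lambda(t)\|s\|\,\|x-y\|_t \tag{3.1}$$
for all $x,y\in K$ that coincide on $[-h,(t-\vartheta)_+]$ and all $s\in S(t,x-y)$.

The pairs appearing in (A.2) satisfy
$$\|x-y\|_t\le r_K(\vartheta):=2\max\{\|z(\xi)-z(\xi')\|: z\in K,\ |\xi-\xi'|\le\vartheta\},$$
and $r_K(\vartheta)\to0$ as $\vartheta\to0^+$ by equicontinuity. Suppose that, for some $\lambda\in L^1_+$ and a.e. $t$,
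$$|H(t,x,s)-H(t,y,s)|\le\lambda(t)(1+\|s\|)\|x-y\|_t\qquad\forall x,y\in K,\ s\in\mathbb R^n. \tag{3.2}$$
Then (A.2) holds with $\gamma=r_K(\vartheta)\lambda$ and $\vartheta$ small.

**Theorem 3.1.** *Let $D_1,D_2\in\mathcal K$ have non-empty intersection, and let $H$ satisfy (A.1) and (A.2) on $D_1\cup D_2$. Let $\varphi_1$ be a viscosity $D_1$-subsolution and $\varphi_2$ a viscosity $D_2$-supersolution of (2.1) such that*
$$\varphi_1(T,x)\le\varphi_2(T,x)\qquad\forall x\in D_1\cap D_2. \tag{3.3}$$
*Then*
$$\varphi_1(t,x)\le\varphi_2(t,x)\qquad\forall(t,x)\in[0,T]\times(D_1\cap D_2). \tag{3.4}$$

For the second result, let $z^{t,x,v}$ be the path that equals $x$ on $[-h,t]$ and $x(t)+v(\xi-t)$ for $\xi\in[t,T]$. We call $D\in\mathcal K$ *ray-invariant* if $z^{t,x,v}\in D$ for all $(t,x)\in[0,T)\times D$ and $v\in B(1)$.

**Theorem 3.2.** *Theorem 3.1 remains true without (A.2) if, for some $L>0$, one of the following conditions holds.*

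*(i) The sets $D_1$ and $D_2$ are ray-invariant, and*
$$\varphi_1(t+\delta,z^{t,x,v})\ge\varphi_1(t,x)-L\delta,\qquad \varphi_2(t+\delta,z^{t,y,v})\le\varphi_2(t,y)+L\delta \tag{3.5}$$
*for all $t\in[0,T)$, $\delta\in(0,T-t]$, $x\in D_1$, $y\in D_2$, $v\in B(1)$.*

*(ii) $D_1=D_2$, and at least one of the two functionals satisfies $|\varphi_i(t,x)-\varphi_i(t,y)|\le L\|x-y\|_t$ for all $t\in[0,T]$ and $x,y\in D_1$.*

In particular, if (A.1) and (A.2) hold on $D\in\mathcal K$, a viscosity $D$-solution is determined by its values at $t=T$.

### 3.2. Global results

Applying the local results to each member of a family, and using continuity in the dense case, we obtain the following theorem.

**Theorem 3.3.** *Let $\varphi_1$ be a viscosity $\mathcal D$-subsolution and $\varphi_2$ a viscosity $\mathcal D$-supersolution. Suppose that, for every $D\in\mathcal D$, the hypotheses of Theorem 3.1 or of Theorem 3.2, including (3.3), hold with $D_1=D_2=D$. Suppose also that either $\bigcup\mathcal D=C$, or $\mathcal D$ is dense and $\varphi_1,\varphi_2$ are continuous. Then $\varphi_1\le\varphi_2$ on $[0,T]\times C$.*

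*In particular, if $\mathcal D$ is dense and (A.1), (A.2) hold on its members, there is at most one viscosity $\mathcal D$-solution with prescribed terminal values.*

Two dense families need not have a single path in common. To compare the corresponding solutions, we impose the assumptions on all compact sets.

**Theorem 3.4.** *Let $H$ satisfy (A.1) and (A.2) on every $K\in\mathcal K$, and let $\mathcal D,\mathcal E\subset\mathcal K$ be dense. Let $\varphi_1$ be a continuous viscosity $\mathcal D$-subsolution and $\varphi_2$ a continuous viscosity $\mathcal E$-supersolution with $\varphi_1(T,\cdot)\le\varphi_2(T,\cdot)$. Then $\varphi_1\le\varphi_2$ on $[0,T]\times C$.*

*In particular, at most one functional with prescribed terminal values is a viscosity solution with respect to some dense family.*

For existence we add the usual condition in the gradient variable.

**(B)** There is $c\in L^1_+$ such that, for a.e. $t$,
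$$|H(t,x,s)-H(t,x,s')|\le c(t)(1+\|x\|_t)\|s-s'\|\qquad\forall x\in C,\ s,s'\in\mathbb R^n .$$

Let $Y_c(t,x)$ be the set of $y\in C$ with $y_t=x_t$ that are absolutely continuous on $[t,T]$ and satisfy $\|\dot y(\xi)\|\le c(\xi)(1+\|y\|_\xi)$ a.e. there. A set $D\in\mathcal K$ is *$c$-invariant* if $Y_c(t,x)\subset D$ for all $(t,x)\in[0,T]\times D$.

Following [6], a functional $\varphi$ has *property (L)* if, for all $0\le t<\tau\le T$, $x\in C$ and $s\in\mathbb R^n$, there is $y\in Y_c(t,x)$ with
$$\varphi(\tau,y)-\varphi(t,x)\ge\langle s,y(\tau)-x(t)\rangle-\int_t^\tau H(\xi,y,s)\,d\xi. \tag{3.6}$$
*Property (U)* is the same with the inequality reversed. A *minimax solution* is a continuous non-anticipative functional with both properties.

**Theorem 3.5.** *Let $H$ satisfy (B), and (A.1) and (A.2) on every $K\in\mathcal K$. Let $\sigma:C\to\mathbb R$ be continuous. Then:*

*(i) there is exactly one minimax solution $\varphi$ with $\varphi(T,\cdot)=\sigma$;*

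*(ii) the $c$-invariant sets cover $C$, and $\varphi$ is a viscosity $D$-solution for each such set $D$;*

*(iii) for any dense family $\mathcal D\subset\mathcal K$, every viscosity $\mathcal D$-solution with terminal values $\sigma$ equals $\varphi$.*

### 3.3. Remarks

**Remark 3.1.** In [5, Theorem 3.1], one has $D_1=D_2$, the paths are uniformly Lipschitz on $[0,T]$, the mappings $H,\varphi_1,\varphi_2$ are continuous, and (3.2) holds with a constant $\lambda$. By Proposition 2.1, that theorem is a special case of Theorem 3.1.

Likewise, [5, Theorem 3.2] is a special case of Theorem 3.2(i). Of the local Lipschitz condition on $H$ assumed there, only non-anticipativity is needed. The global results [5, Theorems 3.5–3.8] are contained in Theorem 3.3. The alternative $\bigcup\mathcal D=C$, which gives global comparison for semicontinuous functionals, cannot occur for families of Lipschitz sets.

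**Remark 3.2.** Condition (A.2) prescribes no modulus of continuity in the distant past. Let $h>0$, let $U,V$ be compact metric spaces, and let
$$H(t,x,s)=\min_{u\in U}\max_{v\in V}\big(\langle f(t,x(t),x(t-h),u,v),s\rangle+g(t,x_t,u,v)\big).$$
Suppose that $f$ and $g$ are measurable in $t$, continuous in the other variables, and bounded on compact sets by integrable functions of $t$. Suppose also that, for some $\lambda\in L^1_+$ and all values of the arguments,
$$\langle f(t,w,w'',u,v)-f(t,w',w'',u,v),w-w'\rangle\le\lambda(t)\|w-w'\|^2 .$$
Then (A.1) and (A.2) hold on every $K\in\mathcal K$. Indeed, for $\vartheta\le h$, the pairs in (A.2) have the same delayed state. If $x_t\ne y_t$, then $s$ is a non-negative multiple of $x(t)-y(t)$, so the terms containing $f$ contribute at most $\lambda(t)\|s\|\|x-y\|_t$. The oscillation of $g$ serves as $\gamma$, and it is small in $L^1$ for small $\vartheta$, as in (2.2).

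For example, Theorems 3.1, 3.4 and 3.5 apply to $H=s\big(\phi(x(t-h))-\sqrt[3]{x(t)}\big)$, where $n=1$ and $\phi$ is any bounded continuous function. So Theorem 3.1 goes beyond [5] even for continuous Hamiltonians and Lipschitz sets.

**Remark 3.3.** Non-Lipschitz sets are unavoidable in the time-measurable case. Let $n=1$ and $H(t,x,s)=s/(2\sqrt t)$ for $t>0$. Let $y^{t,x}$ equal $x$ on $[-h,t]$ and $x(t)+\sqrt\xi-\sqrt t$ for $\xi\ge t$. For every continuous $\sigma$, the functional $\varphi(t,x)=\sigma(y^{t,x})$ is a minimax solution, since $y=y^{t,x}$ gives equality in (3.6).

Suppose that all paths of $D\in\mathcal K$ are Lipschitz on $[0,T]$ and that $\varphi_1$ is a viscosity $D$-subsolution. Take $x\in D$. Since $y^{0,x}\notin D$, we can choose $\sigma$ with $\sigma\ge\varphi_1(T,\cdot)$ on $D$ and $\sigma(y^{0,x})<\varphi_1(0,x)$. This contradicts Theorem 3.1, applied to $D$ and a $c$-invariant set containing $x$. Hence no such set $D$ carries a subsolution.

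**Remark 3.4.** Well-posedness of minimax solutions under (3.2) and (B) was proved in [8] for continuous Hamiltonians and in [6] for time-measurable ones. Time-measurable Hamiltonians with bounded constants, which may also depend on the unknown, were treated earlier in [1]. Assumption 1.1 of [6] implies (B), and also (A.1) and (3.2) on every $K\in\mathcal K$. (Its exceptional null sets may depend on the arguments, but continuity and separability remove this dependence.) Thus Theorem 3.5 gives a viscosity characterization of the minimax solution of [6], and it extends the existence result there from (3.2) to (A.2).

## 4. Penalty functional

For $k\in\mathbb N$, $t\in[0,T]$ and $z\in C$, define
$$N_k(z)=\Big(k^{-2k}+\int_{-h}^T\|z(\xi)\|^{2k}d\xi\Big)^{1/(2k)},\qquad Q_k(t,z)=N_k(z)^{1-2k}\int_t^T\|z(\xi)\|^{2k-2}z(\xi)\,d\xi .$$
Both mappings are continuous, $N_k$ is even, and $Q_k$ is odd in $z$. Hölder's inequality gives
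$$\|Q_k(t,z)\|\le T^{1/(2k)}. \tag{4.1}$$

**Proposition 4.1.** *For every $w\in C$, the functional $\psi(t,x)=N_k(x_t-w)$ is $ci$-smooth, with $\partial_t\psi=0$ and $\nabla\psi(t,x)=Q_k(t,x_t-w)$.*

*Proof.* Put $I(t,x)=\int_{-h}^T\|x_t(\xi)-w(\xi)\|^{2k}d\xi$, and let $t<T$ and $z\in\operatorname{Lip}(t,x)$. The function $z_{t+\delta}-x_t$ is uniformly $O(\delta)$. It vanishes on $[-h,t]$ and equals $z(t+\delta)-x(t)$ on $[t+\delta,T]$. Taylor's formula for the polynomial $\|\cdot\|^{2k}$ therefore yields
$$I(t+\delta,z)-I(t,x)=2k\Big\langle\int_t^T\|x(t)-w(\xi)\|^{2k-2}(x(t)-w(\xi))\,d\xi,\ z(t+\delta)-x(t)\Big\rangle+O(\delta^2).$$
It remains to compose with the function $I\mapsto(k^{-2k}+I)^{1/(2k)}$, which is smooth on $[0,\infty)$. ∎

**Proposition 4.2.** *Let $t_k\to t$ in $[0,T]$ and $z^k\to z$ in $C$ along a sequence of indices $k\to\infty$. Then $N_k(z^k)\to\|z\|_\infty$. If each $z^k$ is constant on $[t_k,T]$, then every limit point of $Q_k(t_k,z^k)$ belongs to $S(t,z)\cap B(1)$.*

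*Proof.* We have
$$\big|N_k(z^k)-\|z\|_{L^{2k}}\big|\le k^{-1}+(T+h)^{1/(2k)}\|z^k-z\|_\infty,$$
and $\|z\|_{L^{2k}}\to\|z\|_\infty$. This proves the first claim.

For the second, let $s$ be a limit point. Then $\|s\|\le1$ by (4.1). Moreover, $z=z_t$ and
$$Q_k(t_k,z^k)=(T-t_k)\Big(\frac{\|z^k(t_k)\|}{N_k(z^k)}\Big)^{2k-2}\frac{z^k(t_k)}{N_k(z^k)} .$$
If $\|z(t)\|<\|z\|_t$, the ratio in parentheses has a limit smaller than one, so $s=0$. In any case, $Q_k(t_k,z^k)$ is a non-negative multiple of $z^k(t_k)$, which gives $\langle s,z(t)\rangle=\|s\|\,\|z(t)\|$. Hence $s\in S(t,z)$ also when $\|z(t)\|=\|z\|_t$. ∎

## 5. Proofs

For $D\in\mathcal K$, $a\in[0,T)$ and $x^*\in D$, consider the compact set
$$D(a,x^*)=\{x\in D:x_a=x^*_a\}.$$

**Lemma 5.1.** *Let $\varphi$ be a viscosity $D$-subsolution. Then (2.3) remains valid if the maximum in Definition 2.1 is taken only over $[a,T]\times D(a,x^*)$. The symmetric statement holds for supersolutions.*

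*Proof.* Put $u=\varphi-e_G$. Let $(\hat t,\hat x)$ maximize $u-\psi$ over $F=[a,T]\times D(a,x^*)$, with $\hat t<T$ and $\|\nabla\psi(\hat t,\hat x)\|<R$. Add $(t-\hat t)^2+N_1(x_t-\hat x_{\hat t})$ to $\psi$. This does not change the derivatives at $(\hat t,\hat x)$. This point is still a maximum point over $F$, and now every such point $(t,x)$ satisfies $t=\hat t$ and $x_t=\hat x_{\hat t}$.

For $j\in\mathbb N$, put $a_j=(1-1/j)a$. If $a>0$, choose a non-decreasing function $\zeta_j\in C^1([0,T])$ equal to $0$ on $[0,a_j]$ and to $1$ on $[a,T]$. If $a=0$, put $\zeta_j\equiv1$. Define
$$P_j(t,x)=j\Big(1-\zeta_j(t)\big(1-\|x-x^*\|_{a_j}\big)_+\Big).$$
For $t\ge a_j$, the norm in this formula is the same for all paths in $\operatorname{Lip}(t,x)$. For $t<a_j$, the function $\zeta_j$ vanishes near $t$. Hence $P_j$ is $ci$-smooth, with
$$\nabla P_j=0,\qquad \partial_tP_j=-j\dot\zeta_j(t)\big(1-\|x-x^*\|_{a_j}\big)_+\le0 .$$
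Also, $P_j\ge0$ everywhere and $P_j=0$ on $F$.

Let $(t_j,x^j)$ maximize $u-\psi-P_j$ over $[0,T]\times D$. Then
$$(u-\psi)(t_j,x^j)-P_j(t_j,x^j)\ge(u-\psi)(\hat t,\hat x),$$
so the numbers $P_j(t_j,x^j)$ are bounded. It follows that $t_j\ge a_j$ for large $j$ and that $\|x^j-x^*\|_{a_j}\to0$. Thus a subsequence converges to a point $(\bar t,\bar x)\in F$. By upper semicontinuity, this point maximizes $u-\psi$ over $F$, so $\bar t=\hat t$ and $\bar x_{\hat t}=\hat x_{\hat t}$.

For large $j$ in the subsequence, $t_j<T$ and $\|\nabla\psi(t_j,x^j)\|<R$. Testing with $\psi+P_j$ gives
$$\partial_t\psi(t_j,x^j)+G(t_j,x^j,\nabla\psi(t_j,x^j))\ge-\partial_tP_j(t_j,x^j)\ge0 .$$
Passing to the limit and using non-anticipativity, we obtain (2.3) at $(\hat t,\hat x)$. For supersolutions, subtract the auxiliary terms instead of adding them. ∎

The next lemma is a maximum principle in doubled variables. Its setting is as follows. Let $D_1,D_2\in\mathcal K$, and let (A.1) hold on $K=D_1\cup D_2$. Let $\varphi_1$ be a viscosity $D_1$-subsolution and $\varphi_2$ a viscosity $D_2$-supersolution. Fix $0\le a<b\le T$, paths $x^*\in D_1$ and $y^*\in D_2$, numbers $r,p>0$, and functions $\gamma,\lambda\in L^1_+$. Put
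$$X=D_1(a,x^*),\quad Y=D_2(a,y^*),\quad d=(x^*-y^*)_a,\quad \rho(t,x,y)=\|x-y-d\|_t,\quad R=pe^{\|\lambda\|_1}.$$
On the compact set $\Omega=\{(t,x,y)\in[a,b]\times X\times Y:\rho(t,x,y)\le r\}$, define
$$\Psi(t,x,y)=\varphi_1(t,x)-\varphi_2(t,y)-p\exp\Big(\int_t^b\lambda\,d\xi\Big)\rho(t,x,y)-\int_t^b\gamma\,d\xi .$$

**Lemma 5.2.** *Suppose that, for a.e. $t\in[a,b]$,*
$$H(t,x,s)-H(t,y,s)\le\gamma(t)+\lambda(t)\|s\|\rho(t,x,y) \tag{5.1}$$
*whenever $(t,x,y)\in\Omega$ and $s\in S(t,x-y-d)\cap B(R)$. Then $\Psi$ attains its maximum over $\Omega$ at some point with $t=b$ or $\rho(t,x,y)=r$.*

*Under condition (i) of Theorem 3.2, it suffices to assume (5.1) for those $s$ that also satisfy $\|s\|\le L$.*

*Proof.* Let $\Gamma$ be the part of $\Omega$ where $t=b$ or $\rho=r$. It is compact and contains $(b,x^*_a,y^*_a)$. Suppose that $\max_\Gamma\Psi<\max_\Omega\Psi$. We reach a contradiction in four steps.

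*Step 1: averaging in time.* Replace $\gamma(t)$ on $(b,T]$ by $2\max_{K\times B(R)}|H(t,\cdot,\cdot)|$. This leaves $\Psi$ unchanged, and it makes (5.1) valid for a.e. $t\in(b,T]$ and all $x,y\in K$, $s\in B(R)$. Extend $H,\gamma,\lambda$ by zero to $t>T$. For $\varepsilon>0$, put
$$G(t,x,s)=\frac1\varepsilon\int_t^{t+\varepsilon}H(\xi,x_t,s)\,d\xi,\qquad \gamma_\varepsilon(t)=\frac1\varepsilon\int_t^{t+\varepsilon}\gamma\,d\xi,\qquad \lambda_\varepsilon(t)=\frac1\varepsilon\int_t^{t+\varepsilon}\lambda\,d\xi .$$
By dominated convergence, $G$ is continuous on $[0,T]\times K\times B(R+1)$. So $(R+1,G)$ is an approximation on $D_1$ and on $D_2$. Denote its errors by $e_1$ and $e_2$.

By (A.1), the map $\mathbf H(t)=H(t,\cdot,\cdot)$ is Bochner integrable with values in the separable space of continuous functions on $K\times B(R+1)$. Non-anticipativity and continuity of translations in $L^1$ give
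$$0\le e_i\le\frac1\varepsilon\int_0^\varepsilon\int_0^T\|\mathbf H(t+\xi)-\mathbf H(t)\|\,dt\,d\xi\to0\quad\text{as }\varepsilon\to0^+ .$$

Let $(t,x,y)\in\Omega$ and $\xi\in[t,T]$. Then $x_t\in X$ and $y_t\in Y$. Since $d$ is constant on $[a,T]$,
$$\rho(\xi,x_t,y_t)=\rho(t,x,y),\qquad S(\xi,x_t-y_t-d)=S(t,x-y-d).$$
Averaging (5.1) therefore gives
$$G(t,x,s)-G(t,y,s)\le\gamma_\varepsilon(t)+\lambda_\varepsilon(t)\|s\|\rho(t,x,y) \tag{5.2}$$
for all $(t,x,y)\in\Omega$ and $s\in S(t,x-y-d)\cap B(R)$.

Put $u_1=\varphi_1-e_1$, $u_2=\varphi_2+e_2$, and
$$q(t)=p\exp\Big(\int_t^b\lambda_\varepsilon\,d\xi\Big),\qquad \beta(t)=\int_t^b(\gamma_\varepsilon+\varepsilon)\,d\xi .$$
The functions $q$ and $\beta$ belong to $C^1([0,T])$, and $q\le R$ because $\|\lambda_\varepsilon\|_1\le\|\lambda\|_1$. As $\varepsilon\to0^+$, the functional
$$\Psi_\varepsilon(t,x,y)=u_1(t,x)-u_2(t,y)-q(t)\rho(t,x,y)-\beta(t)$$
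converges to $\Psi$ uniformly on $\Omega$. Fix $\varepsilon$ such that
$$\max_\Gamma\Psi_\varepsilon<\max_\Omega\Psi_\varepsilon. \tag{5.3}$$

*Step 2: doubling of variables.* For $k\in\mathbb N$ and $\delta>0$, define
$$W_k(t,v)=q(t)v+\beta(t)+k(t-b)_+^2+k(v-r)_+^2,$$
$$\Phi_k^\delta(t,x,\tau,y)=u_1(t,x)-u_2(\tau,y)-\frac{(t-\tau)^2}{\delta}-W_k\big(t,N_k(x_t-y_\tau-d)\big).$$
The functional $\Phi_k^\delta$ is upper semicontinuous on the compact set $[a,T]\times X\times[a,T]\times Y$, so it has a maximum point there. Its restriction to $t=\tau$ does not depend on $\delta$; call it $\Phi_k(t,x,y)$.

Fix $k$. Since $\max\Phi_k^\delta\ge\max\Phi_k$, the term $(t-\tau)^2/\delta$ is bounded at the maximum points. Hence, along a sequence $\delta\to0^+$, these points converge to a point $(t_k,x^k,t_k,y^k)$. Dropping that term and using upper semicontinuity, we see that $(t_k,x^k,y^k)$ maximizes $\Phi_k$ over $[a,T]\times X\times Y$.

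Pass to a subsequence of indices $k$ along which $(t_k,x^k,y^k)\to(\bar t,\bar x,\bar y)$. Put $z^k=(x^k-y^k-d)_{t_k}$ and $\bar\rho=\rho(\bar t,\bar x,\bar y)$. By Proposition 4.2, $N_k(z^k)\to\bar\rho$.

By (5.3), a maximum point of $\Psi_\varepsilon$ over $\Omega$ has $t<b$ and $\rho<r$. Evaluating $\Phi_k$ at such a point gives
$$\liminf_{k\to\infty}\Phi_k(t_k,x^k,y^k)\ge\max_\Omega\Psi_\varepsilon .$$
So the terms $k(t_k-b)_+^2$ and $k(N_k(z^k)-r)_+^2$ are bounded, and $(\bar t,\bar x,\bar y)\in\Omega$. By upper semicontinuity, this point maximizes $\Psi_\varepsilon$ over $\Omega$. Then (5.3) yields $\bar t<b$ and $\bar\rho<r$.

*Step 3: the viscosity inequalities.* Take $k$ so large that $t_k<b$, $N_k(z^k)<r$ and $RT^{1/(2k)}<R+1$. For $\delta$ in the sequence chosen above, denote the maximum point of $\Phi_k^\delta$ by $(\hat t,\hat x,\hat\tau,\hat y)$, and put $\hat z=\hat x_{\hat t}-\hat y_{\hat\tau}-d$. For small $\delta$, we have $\hat t,\hat\tau<b$ and $N_k(\hat z)<r$. Consider
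$$\psi_1(t,x)=\frac{(t-\hat\tau)^2}{\delta}+W_k\big(t,N_k(x_t-\hat y_{\hat\tau}-d)\big),$$
$$\psi_2(\tau,y)=-\frac{(\hat t-\tau)^2}{\delta}-W_k\big(\hat t,N_k(y_\tau-\hat x_{\hat t}+d)\big).$$
These functionals are $ci$-smooth by Proposition 4.1, since $W_k$ is continuously differentiable. Their gradients at the points in question are
$$s_1:=\nabla\psi_1(\hat t,\hat x)=q(\hat t)Q_k(\hat t,\hat z),\qquad s_2:=\nabla\psi_2(\hat\tau,\hat y)=q(\hat t)Q_k(\hat\tau,\hat z).$$
By (4.1), both have norm less than $R+1$. Further,
$$\partial_t\psi_1(\hat t,\hat x)-\partial_\tau\psi_2(\hat\tau,\hat y)=-\lambda_\varepsilon(\hat t)q(\hat t)N_k(\hat z)-\gamma_\varepsilon(\hat t)-\varepsilon. \tag{5.4}$$

The point $(\hat t,\hat x)$ maximizes $u_1-\psi_1$ over $[a,T]\times X$, and $(\hat\tau,\hat y)$ minimizes $u_2-\psi_2$ over $[a,T]\times Y$. Lemma 5.1 and (5.4) give
$$G(\hat t,\hat x,s_1)-G(\hat\tau,\hat y,s_2)\ge\lambda_\varepsilon(\hat t)q(\hat t)N_k(\hat z)+\gamma_\varepsilon(\hat t)+\varepsilon. \tag{5.5}$$

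*Step 4: passage to the limit.* As $\delta\to0^+$ with $k$ fixed, both $s_1$ and $s_2$ tend to $q(t_k)Q_k(t_k,z^k)$. By (4.1) and Proposition 4.2, a subsequence of these vectors converges as $k\to\infty$ to some $\bar s\in S(\bar t,\bar x-\bar y-d)$ with $\|\bar s\|\le q(\bar t)\le R$. Taking the two limits in (5.5), we get
$$G(\bar t,\bar x,\bar s)-G(\bar t,\bar y,\bar s)\ge\lambda_\varepsilon(\bar t)\|\bar s\|\bar\rho+\gamma_\varepsilon(\bar t)+\varepsilon .$$
This contradicts (5.2) and proves the first assertion.

For the last assertion, (5.2) is available only when also $\|s\|\le L$, so we must check that $\|\bar s\|\le L$. We argue as in [5, Lemma 5.1]. The errors $e_i$ are non-increasing, so $u_1$ and $u_2$ also satisfy (3.5). The paths $z^{\hat t,\hat x,v}$ and $z^{\hat\tau,\hat y,v}$ lie in $X$ and $Y$, respectively. Using the extremal properties from Step 3 along these paths, we obtain
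$$\partial_t\psi_1(\hat t,\hat x)+\langle s_1,v\rangle\ge-L,\qquad \partial_\tau\psi_2(\hat\tau,\hat y)+\langle s_2,v\rangle\le L\qquad\forall v\in B(1).$$
The right-hand side of (5.4) is negative. Therefore $\|s_1\|+\|s_2\|\le2L$, and $\|\bar s\|\le L$ follows. ∎

**Proof of Theorem 3.1.** Put
$$f(t)=\max_{x\in D_1\cap D_2}\big(\varphi_1(t,x)-\varphi_2(t,x)\big).$$
Fix $\eta>0$ and take $\vartheta,\gamma,\lambda$ from (A.2). Let $0\le a<b\le T$ with $b-a\le\vartheta$, and let $x^*=y^*$ attain the maximum in $f(a)$. Then $d=0$, and (3.1) implies (5.1) for all $r$ and $p$.

Choose $r$ larger than the diameter of $D_1\cup D_2$, so that $\rho=r$ is impossible. For every $p\in\mathbb N$, Lemma 5.2 provides $x^p\in D_1$ and $y^p\in D_2$ with
$$f(a)-\int_a^b\gamma\,d\xi\le\varphi_1(b,x^p)-\varphi_2(b,y^p)-p\|x^p-y^p\|_b .$$
Hence $\|x^p-y^p\|_b\to0$. Any limit point $(\bar x,\bar y)$ of $(x^p,y^p)$ satisfies $\bar x_b=\bar y_b\in D_1\cap D_2$. Semicontinuity and non-anticipativity now give
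$$f(a)\le f(b)+\int_a^b\gamma\,d\xi .$$
Summing over a partition of $[t,T]$ with steps at most $\vartheta$, we get $f(t)\le f(T)+\eta\le\eta$. Since $\eta$ is arbitrary, (3.4) follows. ∎

**Proof of Theorem 3.2.** Put $K=D_1\cup D_2$.

(i) For $\|s\|\le L$, inequality (3.1) holds with $\lambda=0$ and $\gamma=\omega_K(\cdot,r_K(\vartheta),L)$. By (2.2), $\|\gamma\|_1\le\eta$ for small $\vartheta$. The preceding proof then applies, using the last assertion of Lemma 5.2.

(ii) Fix $(a,x^*)\in[0,T)\times K$ and $r>0$. Apply Lemma 5.2 with
$$y^*=x^*,\quad b=T,\quad p=L+1,\quad \lambda=0,\quad \gamma=\omega_K(\cdot,r,p).$$
Here $X=Y$. By the Lipschitz condition, one of the numbers $\Psi(t,x,x)$ and $\Psi(t,y,y)$ is at least $\Psi(t,x,y)+\|x-y\|_t$. So $\rho=0$ at every maximum point of $\Psi$, and the lemma provides a maximum point of the form $(T,x,x)$. By (3.3),
$$\varphi_1(a,x^*)-\varphi_2(a,x^*)\le\|\omega_K(\cdot,r,p)\|_1 .$$
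Let $r\to0^+$ and use (2.2). ∎

**Proof of Theorem 3.4.** Fix $D\in\mathcal D$ and put $f(t)=\max_{x\in D}(\varphi_1(t,x)-\varphi_2(t,x))$. By density and continuity, it suffices to show that $f(t_0)\le4\eta$ for all $t_0\in[0,T)$ and $\eta>0$.

*Step 1: uniform constants near $D$.* The sets $U_j=\{y\in C:\operatorname{dist}(y,D)\le1/j\}$ are closed, and they are closed under stopping. We claim that some $j\in\mathbb N$ has the following property. On every $K\in\mathcal K$ with $K\subset U_j$, inequality (3.1) holds, in the sense of (A.2), with $\vartheta=1/j$ and some $\gamma,\lambda\in L^1_+$ such that $\|\gamma\|_1\le\eta$ and $\|\lambda\|_1\le j$.

Otherwise, for each $j$, choose a set $K_j\subset U_j$ for which this fails. The union $D\cup\bigcup_jK_j$ belongs to $\mathcal K$. Indeed, any sequence in it has a subsequence that either stays in one of these compact sets or approaches $D$. The data $\vartheta,\gamma,\lambda$ given by (A.2) on this union work for $K_j$ once $j\ge\max\{1/\vartheta,\|\lambda\|_1\}$. This contradiction proves the claim. Fix such a $j$.

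*Step 2: choice of parameters.* Take a partition $t_0<t_1<\dots<t_m=T$ with steps at most $1/j$, and put $\kappa=\eta/m$. For $0\le i<m$, let $x^i\in D$ attain the maximum in $f(t_i)$.

The functional $\varphi_2$ is continuous and non-anticipative, and $D$ is compact. So there is $r\in(0,1/(2j)]$ such that
$$|\varphi_2(t,x)-\varphi_2(t,y)|\le\kappa\quad\text{whenever } t\in[0,T],\ x\in D,\ y\in C,\ \|x-y\|_t\le2r. \tag{5.6}$$
Choose $p>0$ with
$$\max_{[0,T]}f+\kappa-pr<\min_if(t_i)-\kappa-2\eta. \tag{5.7}$$

For each $i$, take a sequence $y^{i,l}\in\bigcup\mathcal E$ converging to $x^i$. The paths $(x^i-y^{i,l})_{t_i}$, together with $0$, form a compact set $Z$. Put $K_0=[D-Z]$. By (2.2), we can fix $l$ so large that $\nu=\max_i\|x^i-y^{i,l}\|_\infty$ satisfies
$$\nu\le r,\qquad \|\omega_{K_0}(\cdot,\nu,pe^j)\|_1\le\eta .$$
Write $y^i=y^{i,l}$ and $d^i=(x^i-y^i)_{t_i}$, and choose $E_i\in\mathcal E$ containing $y^i$. The set
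$$K=\Big[\bigcup_{i<m}\big((D-d^i)\cup(E_i\cap U_j)\big)\Big]$$
lies in $U_j$. Take $\gamma$ and $\lambda$ for $K$ from Step 1, and put $\gamma'=\gamma+\omega_{K_0}(\cdot,\nu,pe^j)$. Then $\|\gamma'\|_1\le2\eta$.

*Step 3: comparison on one interval.* We use Lemma 5.2 with $D_1=D$, $D_2=E_i$, $[a,b]=[t_i,t_{i+1}]$, $x^*=x^i$, $y^*=y^i$, and the data $r,p,\gamma',\lambda$. Note that $R\le pe^j$.

Let $(t,x,y)\in\Omega$. Then $\|x-y\|_t\le2r\le1/j$, so both $y_t$ and $x-d^i$ belong to $K$. These two paths coincide on $[-h,t_i]$, and $t_i\ge(t-1/j)_+$. For a.e. $t$, write
$$H(t,x,s)-H(t,y,s)=\big(H(t,x,s)-H(t,x-d^i,s)\big)+\big(H(t,x-d^i,s)-H(t,y_t,s)\big).$$
Estimating the first difference by $\omega_{K_0}$ and the second by (3.1), we obtain (5.1) with $\gamma'$ in place of $\gamma$.

By (5.6),
$$\Psi(t_i,x^i,y^i)\ge f(t_i)-\kappa-\int_{t_i}^{t_{i+1}}\gamma'\,d\xi,\qquad \Psi(t,x,y)\le f(t)+\kappa-p\rho(t,x,y)\ \text{ on }\Omega .$$
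By (5.7), no maximum point of $\Psi$ has $\rho=r$. Lemma 5.2 therefore gives a maximum point with $t=t_{i+1}$, and so
$$f(t_i)\le f(t_{i+1})+2\kappa+\int_{t_i}^{t_{i+1}}\gamma'\,d\xi .$$
Summing over $i$ yields $f(t_0)\le f(T)+4\eta\le4\eta$. ∎

The last proof uses the following two results.

**(F.1)** [6, Proposition 2.1]. Let $(t_k,x^k)\to(t,x)$ in $[0,T]\times C$, let $c_k,c\in L^1_+$ with $\|c_k-c\|_1\to0$, and let $y^k\in Y_{c_k}(t_k,x^k)$. Then a subsequence of $y^k$ converges to an element of $Y_c(t,x)$.

**(F.2)** [6, Section 6]. Let a Hamiltonian $H$ be measurable in $t$ and continuous on $C\times\mathbb R^n$ for a.e. $t$, and let it satisfy (B). Suppose that, on every compact set, it satisfies (3.2) and $|H(t,x,0)|$ is bounded by an integrable function of $t$. Then a minimax solution exists for every continuous terminal functional.

**Proof of Theorem 3.5.**

*Step 1: invariant sets.* For $x\in C$, put $D^x=\bigcup_{t\in[0,T]}Y_c(t,x)$. This set contains $x$ and is compact by (F.1). Let $y\in Y_c(t,x)$. Then $Y_c(\tau,y)\subset Y_c(t,x)$ for $\tau\ge t$, and $Y_c(\tau,y)=Y_c(\tau,x)$ for $\tau<t$. Since also $y_\tau\in Y_c(\tau,y)$, the set $D^x$ belongs to $\mathcal K$ and is $c$-invariant.

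*Step 2: a chain rule.* Let $\psi$ be $ci$-smooth, let $t<\tau<T$, and let $y\in C$ be absolutely continuous on $[t,T]$. Then
$$\psi(\tau,y)-\psi(t,y)=\int_t^\tau\big(\partial_t\psi(\xi,y)+\langle\nabla\psi(\xi,y),\dot y(\xi)\rangle\big)d\xi. \tag{5.8}$$
Indeed, if $y$ is Lipschitz on $[t,T]$, the continuous function $\psi(\cdot,y)$ has bounded right Dini derivatives on $[t,\tau]$. So it is Lipschitz there, and its derivative equals the integrand a.e. The general case follows by approximating $\dot y$ in $L^1$ with bounded functions, since $\psi$ and its derivatives are continuous.

*Step 3: from (L) to the viscosity inequality.* Let $\varphi$ be non-anticipative and upper semicontinuous with property (L), and let $D$ be $c$-invariant. We show that $\varphi$ is a viscosity $D$-subsolution.

Take $(R,G)$, $\psi$ and $(t,x)$ as in Definition 2.1(i), and suppose that (2.3) fails. By continuity, non-anticipativity and compactness of $Y_c(t,x)$, there are $\alpha>0$ and $\tau\in(t,T)$ such that
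$$\|\nabla\psi(\xi',y)\|<R,\qquad \partial_t\psi(\xi,y)+G(\xi,y,\nabla\psi(\xi',y))\le-\alpha$$
for all $\xi,\xi'\in[t,\tau]$ and $y\in Y_c(t,x)$.

Take a partition $\{\xi_i\}$ of $[t,\tau]$. Apply (L) successively on its intervals, each time with $s$ equal to the value of $\nabla\psi$ at the point reached. This produces $y\in Y_c(t,x)\subset D$ with
$$\varphi(\tau,y)-\varphi(t,x)\ge\int_t^\tau\big(\langle s(\xi),\dot y(\xi)\rangle-H(\xi,y,s(\xi))\big)d\xi,$$
where $s(\xi)=\nabla\psi(\xi_i,y)$ on $[\xi_i,\xi_{i+1})$. By maximality, the left-hand side is at most $e_G(\tau)-e_G(t)+\psi(\tau,y)-\psi(t,x)$. Using (5.8) and the definition of $e_G$, we obtain
$$0\le-\alpha(\tau-t)+\int_t^\tau\|\nabla\psi(\xi,y)-s(\xi)\|\,\|\dot y(\xi)\|\,d\xi .$$
The mapping $\nabla\psi$ is uniformly continuous on $[t,\tau]\times Y_c(t,x)$, and the derivatives $\dot y$ are bounded in $L^1$. So the integral tends to zero with the mesh of the partition, which is a contradiction.

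In the same way, a non-anticipative lower semicontinuous functional with property (U) is a viscosity $D$-supersolution.

*Step 4: regularization of $H$.* We use the approximation device of Lasota and Yorke [12]. For each $k$, take a locally finite, locally Lipschitz partition of unity $\{\chi_{k,i}\}_i$ on $C$ such that $\chi_{k,i}$ vanishes outside the ball of radius $1/k$ around some $w^{k,i}\in C$. Put
$$H_k(t,x,s)=\sum_i\chi_{k,i}(x_t)H(t,w^{k,i},s).$$
On a set $K\in\mathcal K$, only finitely many $\chi_{k,i}$ are non-zero, and they are Lipschitz there. Moreover,
$$|H(t,w^{k,i},s)|\le|H(t,w^{k,i},0)|+c(t)(1+\|w^{k,i}\|_\infty)\|s\|,$$
and $\|w^{k,i}\|_\infty\le\|x\|_t+1/k$ whenever $\chi_{k,i}(x_t)\neq0$. Hence $H_k$ satisfies the hypotheses of (F.2), with $c_k=(1+1/k)c$ in (B). Let $\varphi^k$ be a minimax solution for $H_k$ with terminal values $\sigma$.

Given $K\in\mathcal K$, let $A$ consist of $K$ and all the points $w^{k,i}$ for which $\chi_{k,i}$ is not identically zero on $K$. For each $k$, there are finitely many such points, and they lie within $1/k$ of $K$. Thus $A$ is compact, and (2.2) gives, for every $R>0$,
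$$\int_0^T\max_{K\times B(R)}|H_k(t,\cdot,\cdot)-H(t,\cdot,\cdot)|\,dt\le\|\omega_{[A]}(\cdot,1/k,R)\|_1\to0. \tag{5.9}$$

*Step 5: passage to the limit.* Consider the half-relaxed limits [3]
$$\overline\varphi(t,x)=\limsup_{k\to\infty,\ (\tau,y)\to(t,x)}\varphi^k(\tau,y),\qquad \underline\varphi(t,x)=\liminf_{k\to\infty,\ (\tau,y)\to(t,x)}\varphi^k(\tau,y).$$
They are upper and lower semicontinuous, respectively. They are also non-anticipative. Indeed, let $x'_t=x_t$ and $(t_k,x^k)\to(t,x)$. Then the paths $x^k_{t_k}+x'-x'_{t_k}$ converge to $x'$ and agree with $x^k$ on $[-h,t_k]$.

Let $(t_k,x^k)\to(t,x)$ along a sequence of indices $k\to\infty$. Properties (L) and (U) with $s=0$ and $\tau=T$ bound $\varphi^k(t_k,x^k)$ from above and from below by quantities of the form
$$\sigma(y^k)+\int_{t_k}^TH_k(\xi,y^k,0)\,d\xi,\qquad y^k\in Y_{c_k}(t_k,x^k).$$
(This is trivial if $t_k=T$.) By (F.1), (5.9) and dominated convergence, such quantities converge along a subsequence to a finite limit, which equals $\sigma(x)$ if $t=T$. Hence $\overline\varphi$ and $\underline\varphi$ are finite and have terminal values $\sigma$.

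Next, let $t<\tau$ and $s\in\mathbb R^n$. Choose the sequence so that $\varphi^k(t_k,x^k)\to\overline\varphi(t,x)$, and write (3.6) for $\varphi^k$ and $H_k$ at $(t_k,x^k)$. Passing to the limit in the same way shows that $\overline\varphi$ has property (L). Likewise, $\underline\varphi$ has property (U).

By Step 3 and Theorem 3.1, applied on each set $D^x$, we have $\overline\varphi\le\underline\varphi$ on $[0,T]\times C$. So $\varphi=\overline\varphi=\underline\varphi$ is continuous and is a minimax solution. The same comparison applies to any two minimax solutions, which proves (i). Steps 1 and 3 give (ii). Statement (iii) follows from (ii) and Theorem 3.4. ∎

Viscosity solutions built on polygonal extensions of Lipschitz histories, as in the recent work [11] on state-dependent delays, are a different notion and are not addressed by these proofs.
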